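# Wandering Without a Prior: Bayes-Optimal Graph Completion with a Walk Budget Independent of Graph Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph foundation models are pretrained on one prior over graphs of bounded size and then applied to larger graphs of unknown origin. Wander casts their task as Bayes-optimal completion of a partially observed graph, but its universality theorem fixes the prior and the size before choosing the model. We remove both dependencies for *local* priors: those on bounded-degree graphs with small separators in which a region depends on its surroundings only in proportion to its boundary. A single random-walk predictor, with a budget independent of graph size, has error at most $\delta$ relative to the Bayes-optimal link and label predictor of every such prior on every sufficiently large graph, on average over the masking rate. Any edge may be hidden, so the predictor does not know which nodes are close to the query. We also show that the necessary and sufficient budget is $\exp\exp(\delta^{-\Theta(1)})$. The lower bound holds even for predictors that know the prior.

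## 1 Introduction

Tichelman et al. (2026) propose one target for graph foundation models: the posterior probability of each missing edge or label given the observed graph. Their model, Wander, reads the graph through random walks. Its synthetic pretraining graphs have at most 16,000 nodes, yet the same checkpoint performs well on road networks with over 200,000.

Existing theory does not cover this use. The universality theorem for Wander first fixes a prior and a bound on the number of nodes, then chooses the parameters and the number of walks. Its proof rebuilds the whole observed graph at every node. Two questions remain. *Can one predictor with one walk budget be nearly Bayes-optimal across priors and graph sizes? How large must that budget be?*

We make three contributions.

**(1) One predictor for all local priors and all large graphs.** We construct a walk predictor, Tally, whose definition and budget depend on neither the prior nor the graph size. It approximates the Bayes-optimal predictor for node classification and multi-relational link prediction together (Theorem 3). The priors covered include arbitrary mixtures of discrete latent-variable Gibbs models and graph-aware structural causal models on random planar graphs, trees and lattices (Proposition 1).

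**(2) Locality when the graph itself is hidden.** Earlier locality theorems assume that the dependence structure is visible. In graph completion, adjacent nodes may lie in different observed components. We combine percolation and coding arguments to show that bounded windows of the *observed* graph, together with their frequencies, still carry nearly all predictive information.

**(3) The scaling law for the walk budget.** Tally needs a budget doubly exponential in a power of $1/\delta$, and no walk predictor avoids the double exponential (Theorem 4). On large graphs, the best worst-case error with budget $B$ is therefore $(\log\log B)^{-\Theta(1)}$. Without either of our two assumptions, a constant error can require a nearly linear budget (Proposition 5).

| Guarantee | Edges may be hidden | Independent of prior | Independent of size |
|---|---|---|---|
| Tichelman et al. (2026) | yes | no | no |
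| El Alaoui and Montanari (2019) | no | no | yes |
| This paper | yes | yes | yes |

*Table 1: Approximation of the Bayes-optimal predictor. The last two rows restrict the geometry of the graph.*

## 2 Related work

**Random walks and graph foundation models.** Universality on graphs of bounded size is known for random walk neural networks (Kim et al., 2025a), Flock (Kim et al., 2025b) and Wander. Behavior across sizes has been studied through graphons (Zhu et al., 2026) and for message passing with random features (Nerem et al., 2026). Our benchmark is the full Bayes-optimal predictor, which knows the prior and reads the entire observation.

**Local inference.** The closest result is due to El Alaoui and Montanari (2019). They consider a known model with independent node variables and noisy edge measurements on a known graph. For graph sequences with a tame amenable limit, they show that local algorithms are asymptotically optimal at almost every rate of revealed labels. They also exhibit a gap on random regular graphs. We use their idea that a little extra observation replaces boundary information, which goes back to Montanari (2008). Baranwal et al. (2023) characterize the best *local* classifier in sparse block models.

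**Sources of our tools.** Predicting from the frequencies of local contexts follows the universal denoiser of Weissman et al. (2005). Our windows are local partitions in the sense of Hassidim et al. (2009), which Kumar et al. (2021) construct from random walks on minor-free graphs. We build them with the entropy method of Benjamini et al. (2015) and correlated sampling (Kleinberg and Tardos, 2002). Lemma 6 is a thinning analogue of an identity of Atar and Weissman (2012). Lemma 7 is a finite, averaged form of uniqueness of the infinite cluster (Aizenman et al., 1987; Burton and Keane, 1989). The lower bound matches fragments by their labels, as in shotgun assembly (Mossel and Ross, 2019).

## 3 Preliminaries

**Graphs and facts.** Fix integers $\Delta\ge2$ and $m\ge1$. A fully specified graph $G^\star$ has node set $V=[n]$, a feature in $[m]$ at each node, and a set of *facts*. The facts are typed edges $(u,r,v)$, with $u\ne v$ and $r\in[m]$, and one label $(v,c)$, with $c\in[m]$, for each node. At most $\Delta$ typed edges meet any node, so there are at most $\Delta n$ facts.

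Any tuple of either form is a *candidate*, and its first entry is its *head*. Distances and connectivity ignore directions and types. We write $G[U]$ for the features and facts inside $U\subseteq V$. A *prior* is a law of $G^\star$ that is invariant under permutations of $V$.

**Observations and error.** The observation $G_\rho$ keeps all nodes and features, and keeps each fact independently with probability $\rho$. It need not be connected. The Bayes-optimal predictor is
$$M^\star_\rho(a)=\Pr[a\in G^\star\mid G_\rho].$$
It answers both link queries $(h,r,?)$ and label queries. For a predictor $M$ applied at rate $\rho$, let
$$\mathrm{Risk}_\rho(M)=\frac1n\,\mathbb E\sum_a\bigl(M(a)-\mathbf 1_{a\in G^\star}\bigr)^2,$$
and let $\mathrm{Risk}^\star_\rho$ be the risk of $M^\star_\rho$. The *error* of $M$ is
$$\mathrm{err}(M)=\int_0^1\frac1n\,\mathbb E\sum_a\bigl(M(a)-M^\star_\rho(a)\bigr)^2d\rho=\int_0^1\bigl(\mathrm{Risk}_\rho(M)-\mathrm{Risk}^\star_\rho\bigr)\,d\rho .$$
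The error is averaged over query nodes but *summed* over all relations, tails and classes. If the rate is uniform on an interval $I$, the mean error is at most $\mathrm{err}(M)/|I|$. Wander's homogeneous link-prediction pretraining also uses a random rate, drawn from $[0.7,0.9]$.

**Walk predictors.** A walk predictor receives the rate and a query node $v$. It draws independent uniform *roots* from $V$ and runs simple random walks on the observation from $v$ and from the roots. It sees the traversed edges and the visited nodes with their features and observed labels, and it recognizes nodes that it has met before. It then scores the candidates with head $v$, giving score zero to unvisited tails. Its *budget* is the number of roots plus the total number of steps.

## 4 Local graph priors

This section states our two assumptions. All proofs are in Appendix A.

**Small separators.** For $\kappa\ge1$, an $n$-node graph is *$\kappa$-separable* if, for every $\alpha\in(0,1/2]$, deleting at most $\alpha n$ edges leaves components with at most $\alpha^{-\kappa}$ nodes. Subgraphs of $\mathbb Z^d$ have this property for a constant $\kappa$. So do bounded-degree planar and minor-free graphs (Lipton and Tarjan, 1980; Alon et al., 1990).

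**Area law.** For $U\subseteq V$, let $\mathrm{Out}(U)$ consist of all features and facts of $G^\star$ not in $G^\star[U]$. It determines the number $b(U)$ of edges leaving $U$. A prior obeys the *area law with constant $C$* if for each $j$ there is a law $Q_j$ on graphs with node set $U=[j]$ such that
$$\Pr\bigl[G^\star[U]=A\;\big|\;\mathrm{Out}(U),\ G^\star[U]\text{ connected}\bigr]\le(2j)^{C\,b(U)}\,Q_j(A)\tag{1}$$
for all $A$, whenever $b(U)\ge1$. In words, the surroundings convey $O(\log j)$ bits about a region per boundary edge. The name is borrowed from physics (Wolf et al., 2008).

Averaging (1) over permutations of $U$, we may take $Q_j$ permutation invariant and use it on any set of $j$ nodes. The laws $Q_j$ may depend on the prior arbitrarily.

A prior is *$(\kappa,C)$-local* if it is supported on $\kappa$-separable graphs and satisfies (1).

**Examples.** Give each node a hidden state $z_v\in[m]$ and fix a radius $r\ge1$. Let $\mathrm{hist}(G,z)$ be the multiset of isomorphism types of rooted $r$-balls, including features, facts and hidden states. For a graph class $\mathcal C$ and any function $\Psi\ge0$, consider
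$$p(G)\propto\mathbf 1_{G\in\mathcal C}\sum_z\Psi(\mathrm{hist}(G,z)).\tag{2}$$
Products over balls give Gibbs models, with arbitrary strengths and hard constraints. They also give structural causal models with discrete noise and $r$ rounds of aggregation. The form (2) is closed under mixtures, so the mechanism may itself be random.

The *shape* of a connected node set in a typed graph $\Gamma$ is the isomorphism type of its induced subgraph, with each node marked by its number of leaving edges. We say that $\Gamma$ has *few shapes* if sets with $j$ nodes and $b\ge1$ leaving edges have at most $(2j)^{C_0b}$ shapes, for a constant $C_0$. Boxes in $\mathbb Z^d$, with edges directed and typed by axis, have few shapes. Indeed, up to translation, a connected set is determined by one node, its leaving edges, and the positions of the faces that it touches.

**Proposition 1.** *Let $\mathcal C$ consist of the planar graphs, the connected planar graphs, the trees, or the graphs whose typed edges form a copy of a fixed $\Gamma$ with few shapes. Then every prior (2) obeys the area law, with $C$ depending only on $\Delta,m,r$ and $C_0$.*

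## 5 Methodology

Tally holds out some observed facts, groups candidates by their local surroundings, and estimates from the held-out facts how often each group is true. From now on, implicit constants depend only on $\Delta,m,\kappa,C$.

**Parameters.** For a small $\delta>0$, set
$$\varepsilon=\delta^3,\quad s=\varepsilon^{-\kappa},\quad\beta=\varepsilon/s^2,\quad L=(\beta\delta^{\Delta s})^{-\kappa},\quad\gamma=\beta/L,\quad w=\gamma^{-4\kappa},\quad T=\lceil\gamma^{-3}\rceil .$$
Then $s\le L\le w$ and $\log w=O(s\log(1/\delta))$.

**Splitting the observation.** Suppose that the input is $G_\sigma$. If $\sigma<3\delta$, output zero. Otherwise give each observed fact an independent uniform time in $[0,\sigma]$, and let $G_t$ contain the facts with time at most $t$. Put $\rho=\sigma-2\delta$. The facts in $G_\sigma\setminus G_{\rho+\delta}$ are *held out*.

**Windows.** Each component of $G_\rho$ with at most $L$ nodes is a *small window*. The other components are divided into *large windows* as follows.

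1. Let $P$ be the walk on $G_\rho$ that takes each incident edge with probability $1/(2\Delta)$ and otherwise stays put. Let $\bar P=T^{-1}\sum_{t<T}P^t$.
2. Give each node $c$ an independent standard exponential clock $\xi_c$. Each node $u$ selects the $c$ minimizing $\xi_c/\bar P(u,c)$. Nodes with the same selection form a cell.
3. In each cell, delete as few edges as possible so that all components have at most $w$ nodes, breaking ties by the order of the clocks. These components are the windows.

All windows are connected in $G_\rho$. The window of $v$ is determined by the ball of radius $4T$ around $v$ and the clocks in it.

**Lemma 2.** *If $G_\rho$ is $\kappa$-separable, the expected number of its edges between different windows is $O(\gamma n)$.*

**Types.** The *type* of a candidate $a$ inside a window $W$ is the isomorphism class of $(G_\rho[W],G_{\rho+\delta}[W],a)$, together with whether $W$ is small. There are at most $\Lambda=\exp(O(w\log w))$ types.

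**Readout.** Draw $N=\lceil(w\Lambda/\delta^2)^4\rceil$ roots and put $\lambda=\delta/(1-\rho-\delta)$. A candidate that is not inside a window gets score $0$. One that is inside a window and belongs to $G_{\rho+\delta}$ gets score $1$. Any other candidate, of type $y$, gets
$$\hat f(y)=\min\left\{1,\ \frac{\#\{\text{held-out facts of type }y\text{ headed at a root}\}}{\lambda\cdot\#\{\text{candidates of type }y\text{ headed at a root}\}}\right\},$$
where roots are counted with multiplicity and $0/0=0$.

**Walks.** To find the required balls, Tally runs
$$K=\bigl\lceil\Delta^{4T+1}\log\bigl(\Delta^{4T+2}(N+1)w/\delta\bigr)\bigr\rceil$$
walks of length $4T+1$ from the query node and from each root. It carries out the steps above on the graph that they trace. No step uses the names of nodes, relations or classes, so Tally is permutation equivariant in distribution.

## 6 Theoretical analysis of Tally

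**Universality across priors and sizes.** Our main result chooses the predictor before the prior and the size.

**Theorem 3.** *Fix $\Delta,m,\kappa,C$. For every $\delta\in(0,1/2)$ there is a walk predictor $M$ with budget*
$$B\le\exp\exp\bigl(\delta^{-O(1)}\bigr)$$
*such that $\mathrm{err}(M)\le\delta$ under every $(\kappa,C)$-local prior on $n\ge B$ nodes.*

The usual proof of locality reveals a partition of the true graph and argues that this helps little. That argument fails here. Suppose that $G^\star$ is the disjoint union of a triangular and a square lattice. Whether an isolated observed two-edge path closes to a triangle depends on its lattice, which the partition reveals and the observation does not.

We therefore treat observed components in two ways. On small components, symmetry forces the Bayes-optimal predictor to depend only on the type, so frequencies do at least as well. For large components, percolation shows that nodes close in $G^\star$ usually lie in one window. The area law then shows that little outside that window matters.

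**The budget.** The double exponential is inherent in the problem.

**Theorem 4.** *Let $\Delta=6$ and $m=3$. There are absolute constants $\kappa,C,c>0$ with the following property. For every $\delta<c$ there are $(\kappa,C)$-local priors, on arbitrarily many nodes, under which every walk predictor with budget at most $\exp\exp(c/\delta)$ has error at least $\delta$. This holds even if the predictor knows the prior and sees the entire observed component of the query node and of every root.*

The two exponentials have separate causes. Paths of length about $1/\delta$ can tie together the labels of two regions of size $\exp(c/\delta)$, with none of the paths surviving masking. The Bayes-optimal predictor can then recognize one region from the other among $\exp\exp(c/\delta)$ alternatives.

**The assumptions.** Neither half of locality is enough alone.

**Proposition 5.** *For each of the two conditions in Section 4 there are priors satisfying it with absolute constants, on arbitrarily many nodes $n$, under which every walk predictor with budget at most $cn/\log n$ has error at least $c$. Here $c>0$ is absolute.*

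## 7 Conclusion

For local priors, Bayes-optimal graph completion requires neither knowledge of the prior nor a walk budget that grows with the graph. In the worst case, however, error falls only as an inverse power of $\log\log B$, and pretraining on the correct prior does not change this.

The results concern what can be learned through random walks, not the trained Wander network. They assume bounded degrees and finite alphabets, and they average over the masking rate. Squared error also ignores the ranking of candidates whose probabilities all tend to zero. Natural next steps are to allow hubs and continuous features, and to find conditions under which the budget is polynomial in $1/\delta$.

## A Proofs

We write $\mathrm{Ent}$ for Shannon entropy and $\mathrm{KL}$ for relative entropy.

### A.1 Local priors

**Proof of Proposition 1.** Fix $U=[j]$ and a value of $\mathrm{Out}(U)$ with $b\ge1$ leaving edges. Number these edges, and let $\partial$ be the set of their endpoints in $U$.

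A *filling* is a connected graph $A$ on $U$ with hidden states. Its *collar* is its restriction, with node names, to the nodes within distance $2r$ of $\partial$. Its *inner histogram* lists the balls of the nodes at distance at least $r$ from $\partial$. These balls lie in $U$. Every other ball is determined by the collar, $\mathrm{Out}(U)$ and the hidden states outside $U$.

Condition further on the collar, the inner histogram and the outside hidden states. By (2), the filling is uniform among those with this collar and inner histogram that are *admissible*, meaning that they produce a graph in $\mathcal C$.

We claim that the admissible graphs $A$ form a union of members of a family of $(2j)^{O(b)}$ sets. The family depends on $\mathrm{Out}(U)$ only through the endpoints in $U$ of the leaving edges.

- For trees, use the single set of all trees on $U$.
- For planar graphs, use one set for each permutation $\pi$ of the leaving edges. It contains the graphs $A$ that have a plane embedding, with the leaving edges attached as half-edges, whose cyclic orders around faces are the cycles of $\pi$. Faces of a connected graph on the sphere are discs, so whether an embedding extends to the outside depends only on $\pi$. Connectivity of the whole graph does not depend on the connected graph $A$.
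- For copies of $\Gamma$, use the isomorphism classes of typed edge sets, with $\partial$ fixed pointwise, that occur as shapes. There are at most $b!\,(2j)^{C_0b}$.

Since $b\le\Delta j$, we have $b!=(2j)^{O(b)}$, and the claim follows.

The uniform law on a union is at most the sum of the uniform laws on its nonempty members. There are $j^b$ choices of endpoints, $(2j)^{O(b)}$ collars and $(j+1)^{O(1)}$ inner histograms. So for each $b$ there is a list of $(2j)^{O(b)}$ laws whose sum dominates every conditional law above, and hence every mixture of them. Let $Q_j$ choose a possible value of $b$ uniformly, sample from a uniform member of its list, and forget the hidden states. Then (1) holds. ∎

### A.2 Windows, thinning and percolation

**Proof of Lemma 2.** Delete at most $\gamma^4n$ edges so that all components have at most $w$ nodes. Let $\tilde P$ be the corresponding lazy walk on the remaining graph, and let $(X_t)$ be this walk started uniformly. It is stationary. The entropies $e_t=\mathrm{Ent}(X_t\mid X_0)$ lie in $[0,\log w]$ and satisfy
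$$e_{t+1}-e_t=\mathbb E\,\mathrm{KL}\bigl(\tilde P^t(X_1,\cdot)\,\big\|\,\tilde P^{t+1}(X_0,\cdot)\bigr).$$
For a remaining edge $uv$, compare both $\tilde P^t(u,\cdot)$ and $\tilde P^t(v,\cdot)$ with $\tilde P^{t+1}(u,\cdot)$. The walk stays put with probability at least $1/2$ and takes each edge with probability $1/(2\Delta)$. Pinsker's inequality therefore gives
$$\sum_{uv\text{ remaining}}\|\tilde P^t(u,\cdot)-\tilde P^t(v,\cdot)\|_1\le2\Delta n\sqrt{2(e_{t+1}-e_t)}.$$
The average over $t<T$ is at most $2\Delta n\sqrt{2\log w/T}=O(\gamma n)$. Coupling the two walks until a deleted edge is used gives $\sum_u\|P^t(u,\cdot)-\tilde P^t(u,\cdot)\|_1\le2T\gamma^4n$ for $t<T$. Summing over all edges of $G_\rho$, we obtain
$$\sum_{uv}\|\bar P(u,\cdot)-\bar P(v,\cdot)\|_1=O(\gamma n).$$

Let $x,y$ be the rows of $\bar P$ at $u,v$. If $x_c,y_c>0$, both nodes select $c$ with probability
$$\Bigl(\sum_{c'}\max\{x_{c'}/x_c,\ y_{c'}/y_c\}\Bigr)^{-1}\ge\frac{\min\{x_c,y_c\}}{\sum_{c'}\max\{x_{c'},y_{c'}\}}.$$
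Summing over $c$ shows that they select differently with probability at most $\|x-y\|_1$. So $O(\gamma n)$ edges join different cells in expectation. By minimality, at most $\gamma^4n$ edges are deleted inside cells. ∎

The next lemma turns a bound on relative entropy into a bound on prediction error.

**Lemma 6.** *Let $\mu\ll\nu$ be laws of a random subset $F$ of a finite set. Let $O$ keep each element of $F$ independently with probability $u$. Let $x_a$ and $y_a$ be the posterior probabilities of $a\in F$ given $O$ under $\mu$ and $\nu$. Then*
$$\int_0^1\mathbb E_\mu\sum_a(x_a-y_a)^2\,du\le2\,\mathrm{KL}(\mu\|\nu).$$

*Proof.* The law of $O$ is $\mu_u(O)=\sum_{F\supseteq O}\mu(F)u^{|O|}(1-u)^{|F\setminus O|}$. For $a\notin O$ and any function $g$, this formula gives
$$\mu_u(O+a)=\frac{u}{1-u}\,x_a\,\mu_u(O),\qquad\frac{d}{du}\mathbb E_\mu g(O)=\frac1{1-u}\mathbb E_\mu\sum_{a\notin O}x_a\bigl(g(O+a)-g(O)\bigr).$$
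The same holds for $\nu$. Apply the second identity to $\mu$ with $g=\log(\mu_u/\nu_u)$ and to $\nu$ with $g=\mu_u/\nu_u$, holding $g$ fixed. Subtracting and using the first identity gives
$$\frac d{du}\mathrm{KL}(\mu_u\|\nu_u)=\frac1{1-u}\mathbb E_\mu\sum_{a\notin O}\Bigl(x_a\log\frac{x_a}{y_a}-x_a+y_a\Bigr).$$
Each summand is at least $(x_a-y_a)^2/2$, because $x\log x$ is $1$-strongly convex on $[0,1]$. For $a\in O$ we have $x_a=y_a=1$. Integrate, using $0\le\mathrm{KL}(\mu_u\|\nu_u)\le\mathrm{KL}(\mu\|\nu)$. ∎

**Pieces of the true graph.** Fix a $(\kappa,C)$-local prior with $n\ge N$. Put $\varepsilon_1=\varepsilon/\log w$ and $s_1=\varepsilon_1^{-\kappa}$, so that $\log s_1=O(\log(1/\delta))$. For each $G^\star$, fix sets $E_0$ and $E_1$ of at most $\varepsilon n$ and $\varepsilon_1n$ edges whose deletion leaves components with at most $s$ and $s_1$ nodes, respectively.

The components of $G^\star-E_1$ are *regions*, and those of $G^\star-E_0-E_1$ are *pieces*. Edges between different pieces are *cut edges*. There are at most $2\varepsilon n$ of them. These objects are used only in the analysis.

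Let $V^+$ be the union of the large windows of $G_\rho$. A piece is *bad* if it meets two different large windows. Let $\mathrm{bad}_\rho$ be the number of bad pieces.

**Lemma 7.** $\displaystyle\int_\delta^{1-\delta}\mathbb E\,\mathrm{bad}_\rho\,d\rho=O(\beta n).$

*Proof.* Fix $G^\star$, and choose a set $E_2$ of at most $\beta\delta^{\Delta s}n$ edges whose deletion leaves components with at most $L$ nodes. Call the components of $G_\rho-E_2$ *clusters*, and call a cluster *anchored* if it contains an endpoint of $E_2$. Every cluster in $V^+$ is anchored, since otherwise it would be a component of $G_\rho$ with at most $L$ nodes.

The number $X$ of anchored clusters lies in $[0,2|E_2|]$ and cannot increase when an edge is added. Let $D_e\ge0$ be its decrease when $e$ changes from hidden to observed. Russo's formula gives $-\frac d{d\rho}\mathbb EX=\sum_e\mathbb ED_e$.

Call a piece $U$ *split* if it contains no edge of $E_2$ and meets two anchored clusters. Observing all edges of the connected graph $G^\star[U]$ then lowers $X$. So, with the edges outside $G^\star[U]$ fixed, some state of the edges inside has $D_e\ge1$ for an edge $e$ inside. For $\rho\in[\delta,1-\delta]$, that state has probability at least $\delta^{\Delta s}$. Hence
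$$\delta^{\Delta s}\Pr[U\text{ is split}]\le\sum_{e\in G^\star[U]}\mathbb ED_e .$$
Sum over $U$ and integrate. The integral of the expected number of split pieces is at most $2|E_2|\delta^{-\Delta s}\le2\beta n$.

A bad piece contains an edge of $E_2$, or is split, or meets a cluster containing an edge between two windows. Clusters have at most $L$ nodes. By Lemma 2, the expected number of pieces of the last kind is $O(L\gamma n)=O(\beta n)$. ∎

### A.3 The posterior on a large window

Call a piece *open* if it meets a cut edge. The *frame* $\Phi$ consists of the partition into pieces, the cut edges, and the graphs on the pieces that are not open. The frame is chosen after seeing $G^\star$, so conditioning on it could bias the open pieces. The next lemma bounds this effect.

**Lemma 8.**
$$\mathbb E\,\mathrm{KL}\Bigl(\mathrm{Law}\bigl((G^\star[U])_{U\text{ open}}\mid\Phi\bigr)\,\Big\|\,\bigotimes_{U\text{ open}}Q_{|U|}\Bigr)=O\bigl(\varepsilon n\log(1/\delta)\bigr).$$

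*Proof.* For a possible frame $\varphi$, let $\mathcal G_\varphi$ be the event that each of its parts induces a connected graph, that the edges between parts are exactly its cut edges, and that the parts that are not open carry the recorded graphs. This event contains $\{\Phi=\varphi\}$.

Conditionally on $\mathcal G_\varphi$, reveal the open parts one at a time. When $U$ is revealed, the conditioning consists of the connectivity of $G^\star[U]$ and an event determined by $\mathrm{Out}(U)$. So (1) applies at every step. Since $\sum_Ub(U)\le4\varepsilon n$, every $G\in\mathcal G_\varphi$ satisfies
$$\Pr[G^\star=G]\le\Pr[\mathcal G_\varphi]\,(2s)^{4C\varepsilon n}\prod_{U\text{ open}}Q_{|U|}(G[U]).$$
Divide by $\Pr[\Phi=\varphi]$, take logarithms and average. By Jensen's inequality, the expected divergence is at most
$$4C\varepsilon n\log(2s)+\log\sum_\varphi\Pr[\mathcal G_\varphi].$$
If $G\in\mathcal G_\varphi$, then $G$ and the cut edges of $\varphi$ determine $\varphi$. The sum is therefore at most the number of subsets of size at most $2\varepsilon n$ of a set of size $\Delta n$. This is $\exp(O(\varepsilon n\log(1/\varepsilon)))$. ∎

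For a large window $W$, let $\mu_W$ be the law of $G^\star[W]$ given all of $G_\rho$ and the clocks $\xi$.

**Lemma 9.** *For each $\rho\in(0,1)$ there is a probability kernel $\bar Q(\cdot\mid H)$, commuting with renaming of nodes, such that*
$$\mathbb E\sum_{W\text{ large}}\mathrm{KL}\bigl(\mu_W\,\big\|\,\bar Q(\cdot\mid G_\rho[W])\bigr)=O\bigl(\delta^2n+s^2\,\mathbb E\,\mathrm{bad}_\rho\bigr).$$

*Proof.* We bound the posterior entropy of the large windows from below, and then construct a code on windows that nearly attains this bound.

*Step 1: a kernel on pieces.* Take a set $U$ of $j$ nodes and $S\subseteq U$. Sample $A\sim Q_j$ and keep its facts with probability $\rho$. Let $O$ be the union of the observed components that meet $S$, with their features and observed facts. Define $q_{j,S}(\cdot\mid O)$ as the conditional law, given $O$, of $A$ restricted to the nodes of $O$. Since $Q_j$ is permutation invariant, this does not depend on the names of the other nodes of $U$.

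Now let $S$ be the set of endpoints of cut edges that lie in $V^+$. For an open piece $U$, put
$$O_U=G_\rho[U\cap V^+],\qquad F_U=G^\star[U\cap V^+],\qquad q_U=q_{|U|,S\cap U}(F_U\mid O_U).$$
Since $s\le L$, every component of $G_\rho[U]$ inside $V^+$ meets a cut edge. So $O_U$ is exactly the union of the components of $G_\rho[U]$ that meet $S$. Pieces that are not open avoid $V^+$. Write $\mathbf O=(O_U)$, $\mathbf F=(F_U)$ and
$$\mathcal L=\mathbb E\sum_{U\text{ open}}\log(1/q_U).$$

*Step 2: the entropy is at least about $\mathcal L$.* The *pool* is the multiset of isomorphism types of the small components of $G_\rho$. Let $J$ consist of $\Phi$, the set $S$, the pool, and the set of observed cut edges. Since $n\ge N$,
$$\mathrm{Ent}(J\mid\Phi)\le6\varepsilon n\log2+\Lambda\log(n+1)=O(\delta^2n).$$

Let $\omega=(G^\star[U],G_\rho[U])_{U\text{ open}}$. Consider the reference law for $\omega$ under which the pieces are independent samples from $Q_{|U|}$, each masked at rate $\rho$. Masking is independent of $\Phi$, so Lemma 8 bounds the expected divergence of $\mathrm{Law}(\omega\mid\Phi)$ from this reference. Conditioning on $J$ adds the mutual information $I(\omega;J\mid\Phi)\le\mathrm{Ent}(J\mid\Phi)$. The total is $O(\delta^2n)$.

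For fixed $J$, the set $S$ is fixed, and Step 1 expresses $(\mathbf O,\mathbf F)$ as a function of $\omega$. Under the reference law, $\mathbf F$ given $\mathbf O$ has the product law $\bigotimes_Uq_{|U|,S\cap U}(\cdot\mid O_U)$. Data processing and the chain rule give
$$\mathcal L-\mathrm{Ent}(\mathbf F\mid J,\mathbf O)=O(\delta^2n).\tag{3}$$

Let $\mathbf W=(G^\star[W])_{W\text{ large}}$. Two observations with the same $G_\rho[V^+]$ and the same pool differ by a permutation fixing $V^+$ pointwise. They therefore give the same posterior for $G^\star[V^+]$. Moreover, $(J,\mathbf O)$ determines $G_\rho[V^+]$ and the pool. By subadditivity of entropy,
$$\mathbb E\sum_W\mathrm{Ent}(\mu_W)\ge\mathrm{Ent}(\mathbf W\mid G_\rho,\xi)=\mathrm{Ent}(\mathbf W\mid G_\rho[V^+],\text{pool},\xi)\ge\mathrm{Ent}(\mathbf W\mid J,\mathbf O,\xi).$$
Given $(J,\mathbf O,\xi)$, the bad pieces are known, and $\mathbf W$ determines $F_U$ for every other piece. For a bad piece, $F_U$ has $\exp(O(s^2))$ possible values. The clocks are independent of $(\mathbf F,J,\mathbf O)$. Together with (3), this yields
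$$\mathbb E\sum_W\mathrm{Ent}(\mu_W)\ge\mathcal L-O\bigl(\delta^2n+s^2\,\mathbb E\,\mathrm{bad}_\rho\bigr).\tag{4}$$

*Step 3: a code on windows.* Let $H$ be a connected observed graph on at most $w$ nodes. An *explanation* $e$ of $H$ consists of:

- a partition of the nodes into *groups* of size at most $s_1$, refined into *blocks* of size at most $s$;
- a set of $c$ typed edges between different blocks that includes all such edges of $H$, of which $c_1$ join different groups;
- for each block $Z$, either an explicit graph on $Z$, or a pair $(j,S_Z)$ with $j\le s$ and $S_Z\subseteq Z$ for which $q_{j,S_Z}(\cdot\mid H[Z])$ is defined.

An explanation generates a random graph. It uses the listed edges and, independently on each block, either the explicit graph or a sample from $q_{j,S_Z}(\cdot\mid H[Z])$. Define
$$\mathrm{cost}(e)=(c_1+1)\log w+\Bigl(c+1+\sum_Z|S_Z|\Bigr)\log s_1+\sum_{Z\text{ explicit}}|Z|^2 .$$

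Given $H$, explanations have a prefix-free encoding of length $O(\mathrm{cost}(e))$. First list the $c_1$ edges between groups. Deleting them from $H$ leaves at most $c_1+1$ components, and we name the group of each. These items take $O(\log w)$ bits apiece. Next, group by group, list the other edges and name the block of each resulting component. There are at most $c+1$ such components in total, and these items take $O(\log s_1)$ bits apiece. Finally give the data for each block.

By Kraft's inequality, $\sum_e\exp(-C'\mathrm{cost}(e))\le1$ for a constant $C'$. Let $\bar Q(\cdot\mid H)$ be the mixture of the generated laws with weights proportional to $\exp(-C'\mathrm{cost}(e))$. It commutes with renaming.

*Step 4: the code length is at most about $\mathcal L$.* A large window $W$ has a true explanation $e_W$. Its groups and blocks are the intersections of $W$ with regions and pieces, and it lists all true edges between blocks. A block from a bad piece carries its true graph explicitly. Any other block equals $U\cap V^+$ for a piece $U$, and it carries $(|U|,S\cap U)$. Since every $q_U\le1$,
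$$\mathbb E\sum_W\log\frac1{\bar Q(G^\star[W]\mid G_\rho[W])}\le\mathcal L+C'\,\mathbb E\sum_W\mathrm{cost}(e_W).\tag{5}$$

Over all windows, the values $c_1$, $c$ and $|S_Z|$ sum to at most $\varepsilon_1n$, $2\varepsilon n$ and $4\varepsilon n$. Explicit blocks cost at most $s^2$ per bad piece. By Lemma 2, the expected number of large windows is at most $n/L+O(\gamma n)=O(n/L)$. Finally, $\varepsilon_1\log w=\varepsilon$ and $(\log w)/L=O(\varepsilon)$. The expected total cost is therefore
$$O\bigl(\varepsilon n\log(1/\delta)+s^2\,\mathbb E\,\mathrm{bad}_\rho\bigr).$$
Subtracting (4) from (5) proves the lemma. ∎

### A.4 Universality

**Proof of Theorem 3.** We show that Tally has error $O(\delta)$ when $n\ge N$. Rescaling $\delta$ then gives the theorem.

Fix $\sigma\in[3\delta,1]$, so that $\rho=\sigma-2\delta\in[\delta,1-2\delta]$. The graphs $(G_t)_{t\le\sigma}$ have the same joint law as if every true fact had an independent uniform time in $[0,1]$. Risk is a sum of expectations over query nodes, so we may use the same times, clocks and roots for all queries. Assume first that Tally sees the required balls exactly.

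A *type rule* scores candidates inside windows by a function of their type, and gives all other candidates score zero. The function may depend on the prior and on the whole observation.

*Step 1: some type rule nearly attains $\mathrm{Risk}^\star_\rho$.* We compare losses on three kinds of candidates.

(a) *Inside small windows.* Two such candidates of the same type are related by an automorphism of $G_\rho$. So $M^\star_\rho$ is itself a function of the type on these candidates, and we use it.

(b) *Inside large windows.* Give the facts of $G_\rho[W]$ score $1$. Regard $\mu_W$ and $\bar Q(\cdot\mid G_\rho[W])$ as laws of the set of remaining facts, which does not increase their divergence. The graph $G_{\rho+\delta}[W]$ reveals each remaining fact with probability $\delta/(1-\rho)\ge\delta$. Choose $u$ uniformly in $[0,\delta]$, subsample the revealed facts down to rate $u$, and compute posterior probabilities under $\bar Q$.

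Had we computed them under $\mu_W$, the expected loss would be at most that of $M^\star_\rho$, because we would be conditioning on more information. Using $\bar Q$ adds the expected squared distance between the two posteriors. By Lemma 6, this is at most
$$(2/\delta)\,\mathrm{KL}\bigl(\mu_W\,\|\,\bar Q(\cdot\mid G_\rho[W])\bigr).$$
Averaging the scores over $u$ and the subsampling gives a function of the type and does not increase the loss. By Lemma 9, the total excess loss is $O(\delta n+s^2\,\mathbb E\,\mathrm{bad}_\rho/\delta)$.

(c) *Between windows.* Scoring $a$ by zero has conditional excess loss $M^\star_\rho(a)^2$.

For candidates with both ends in $V^+$, the expected sum of these terms is at most the expected number of true edges between large windows. Each such edge is a cut edge or lies in a bad piece. So the sum is at most $2\varepsilon n+\Delta s\,\mathbb E\,\mathrm{bad}_\rho$.

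Otherwise, $a$ joins a small component to a node $x$ outside it. Suppose that at least $\sqrt n+1$ components of $G_\rho$ are isomorphic to this component. Swapping it with those that avoid $x$ produces at least $\sqrt n$ candidate edges at $x$ with equal posterior probability. Posterior probabilities of edges at $x$ sum to at most $\Delta$, so $M^\star_\rho(a)\le\Delta/\sqrt n$. These candidates contribute at most $\Delta^2\sqrt n$ in total. The remaining small components contain at most $(\sqrt n+1)L\Lambda$ nodes, and each node contributes at most $\Delta$. Both totals are $O(\delta n)$, since $n\ge N$.

The resulting type rule has risk at most
$$\mathrm{Risk}^\star_\rho+O\Bigl(\delta+\frac{s^2\,\mathbb E\,\mathrm{bad}_\rho}{\delta n}\Bigr).\tag{6}$$

*Step 2: Tally nearly matches every type rule.* Condition on $G^\star$, $G_\rho$, $G_{\rho+\delta}$ and $\xi$. On types whose candidate belongs to $G_{\rho+\delta}$, Tally has no loss. For any other type $y$, let $\nu_yn$ be the number of candidates of that type, and let $\theta_yn$ be the number of true ones. The best score in hindsight is $f(y)=\theta_y/\nu_y$. Tally's loss per node exceeds that of $f$ by exactly $\sum_y\nu_y(\hat f(y)-f(y))^2$.

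Let $\hat\nu_y$ be the candidate count at the roots divided by $N$, and let $\hat\theta_y$ be the held-out count divided by $\lambda N$. Then $\hat f(y)=\min\{1,\hat\theta_y/\hat\nu_y\}$. Whether or not the ratio is clipped,
$$\nu_y|\hat f(y)-f(y)|\le|\hat\theta_y-\theta_y|+|\hat\nu_y-\nu_y|.$$
Each true candidate of type $y$ is held out independently with probability $\lambda\ge\delta$. Each node heads at most $mw$ candidates in its window and at most $\Delta+1$ facts. Variance bounds give
$$\mathbb E|\hat\nu_y-\nu_y|\le\frac{mw}{\sqrt N},\qquad\mathbb E|\hat\theta_y-\theta_y|\le\frac{\Delta+1}{\delta\sqrt N}+\sqrt{\frac\Delta{\delta n}}.$$
Summing over at most $\Lambda$ types gives $O(\delta)$. Hence (6) also bounds Tally's risk at rate $\sigma$.

*Step 3: the walks find the balls.* At most $\Delta^{4T+2}$ edges have an endpoint within distance $4T$ of a given start. One walk traverses any one of them with probability at least $\Delta^{-(4T+1)}$. By the choice of $K$, all are traversed, for all $N+1$ starts, except with probability $\delta/w$. On failure, the loss at the query node is at most $mw+\Delta+1$. This adds $O(\delta)$ to the risk.

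*Step 4: integration.* Rates $\sigma<3\delta$ contribute at most $3\Delta\delta$. Integrate (6) over the other rates and apply Lemma 7, recalling that $s^2\beta=\delta^3$. We obtain
$$\int_0^1\mathrm{Risk}_\sigma(\text{Tally})\,d\sigma\le\int_\delta^{1-2\delta}\mathrm{Risk}^\star_\rho\,d\rho+O(\delta)\le\int_0^1\mathrm{Risk}^\star_\rho\,d\rho+O(\delta).$$
So the error is $O(\delta)$. The budget is at least $N$ and equals
$$N+(N+1)K(4T+1)=\exp\bigl(O(T+w\log w)\bigr)=\exp\exp\bigl(O(\delta^{-3\kappa}\log(1/\delta))\bigr).\qquad∎$$

### A.5 Lower bounds

**Proof of Theorem 4.**

*The prior.* Let $D,\ell,h\ge2$. A *stack* has node set $[\ell]^2\times\{0,\dots,(h-1)D\}$. It contains all vertical lattice edges, and contains horizontal edges only at heights divisible by $D$. Edges point in the increasing direction and are typed by axis. The nodes at heights divisible by $D$ are *sites*. They form $h$ *layers* and make up at least a $1/D$ fraction of the nodes. Three features distinguish the corner $(1,1)$ of each layer, the other sites, and the remaining nodes.

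Let $\Gamma$ be the disjoint union of $t$ stacks. Each vertical column gets an independent uniform bit, which is the label of all its sites. Other nodes get a third class. Node names are assigned uniformly at random.

Cutting along a randomly shifted grid of cubes of side $\lceil3/\alpha\rceil$ shows that $\Gamma$ is $9$-separable. It has few shapes with an absolute constant: argue as for boxes, recording also the lowest layer that meets the set. The prior has the form (2) with $r=1$, using hidden bits that must agree along vertical edges. By Proposition 1 it is local with absolute constants. The number of nodes grows without bound with $h$.

*Parameters.* Call a site *located* if observed horizontal edges connect it to the marked corner of its layer. Its position in $[\ell]^2$ can then be computed from the edge types. Call it *read* if its label is also observed.

In an $\ell\times\ell$ grid, there are $O(i^23^i)$ minimal edge cuts of size $i$ separating two given sites. Indeed, each is a dual cycle or path within distance $O(i)$ of one of the two sites. By a union bound, there is an absolute $\rho_0<1$ such that, for $\rho\ge\rho_0$, each site is read with probability at least $0.99$.

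Put $\rho_1=(1+\rho_0)/2$ and consider $\rho\in[\rho_0,\rho_1]$. For large $D$, let $\ell$ be the largest integer with $2\ell^2\rho_1^D\le0.05$, and let $t=\lfloor e^{\ell^2/20}\rfloor$.

Condition on the observable event that the query node $v$ is a site whose label is hidden. We compare losses on its label candidates.

*The Bayes loss is at most $0.2$.* Consider the following decoder. It looks for another layer such that at least $2\ell^2/3$ positions are read in both layers, the two layers agree at all such positions, and the position of $v$ is read in the other layer. It copies the label found there.

Fix a layer adjacent to that of $v$. With probability at least $0.98$, the node $v$ is located and its position is read in this layer. The expected fraction of positions that fail to be read in both layers is at most $0.02+\ell^{-2}$. By Markov's inequality, this fraction exceeds $1/3$ with probability at most $0.06+3\ell^{-2}$. Outside these failures, a suitable layer exists.

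The decoder can copy a wrong label only if another stack agrees with that of $v$ on at least $2\ell^2/3$ columns. By Hoeffding's inequality, this has probability at most $te^{-\ell^2/18}$, which tends to zero. For large $D$ the decoder is thus correct with probability at least $0.9$. Its expected loss, and hence the Bayes loss, is at most $0.2$.

*A walk predictor loses at least $0.45$.* Let its budget be at most $t/20$. With probability at least $0.9$, no vertical path from the layer of $v$ to an adjacent layer is fully observed, and no root lies in the stack of $v$. This event is independent of the bits. On it, the bit of the column of $v$ is independent of the components of $v$ and of all roots, so the expected loss is at least $1/2$.

Combining the two bounds,
$$\mathrm{err}(M)\ge(\rho_1-\rho_0)\cdot\frac{1-\rho_1}{D}\cdot\frac14=:\frac{c_1}D .$$
Take $D=\lfloor c_1/\delta\rfloor$. Then $\mathrm{err}(M)\ge\delta$, and $t/20\ge\exp\exp(c/\delta)$ for a sufficiently small absolute $c$. ∎

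**Proof of Proposition 5.**

*Separators alone.* In the preceding prior, take $h=2$ and delete all nodes that are not sites. Let $\ell$ be arbitrarily large and $t=\lfloor e^{\ell^2/20}\rfloor$. The graph is a disjoint union of grids. The same proof gives a constant error for every budget up to $t/20$. Since $n=2t\ell^2$, this budget is $\Omega(n/\log n)$.

*The area law alone.* Take three permutations $\pi_i$ of $[n]$ whose edges $(v,i,\pi_i(v))$, with loops omitted, form a graph with edge expansion at least an absolute $\eta>0$. Mark one node by a feature. Label the nodes by a uniform word of a binary linear code with distance greater than $n/3$ and dual distance at least $c'n$. For large $n$, random permutations and a random linear code of rate $0.01$ have these properties with high probability. Finally, rename the nodes uniformly.

We check (1) for a set $U$ of $j$ nodes with $b\ge\eta\min\{j,n-j\}$ leaving edges. If $j\le n/2$, there are only $(2j)^{O(j)}=(2j)^{O(b)}$ possible graphs on $U$, so the uniform law works. If $j>n/2$, let $Q_j$ be the unconditional law of $G^\star[U]$. The conditioning event in (1) is implied by fixing the positions and labels of the $n-j$ outside nodes and the positions of at most $b$ boundary nodes. Its probability is therefore at least $(2n)^{-(n-j)}n^{-b}=(2j)^{-O(b)}$, which gives (1).

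Define located and read nodes as before, using the marked node. If a node is not located, then it or the marked node lies in an observed component of some size $i\le n/2$. There are at most $2(6e)^i$ choices for this component, and each needs at least $\eta i$ hidden edges. So for $\rho$ near $1$, each node is read with probability at least $0.99$.

For large $n$, with probability at least $0.9$, the query node is located and two thirds of the nodes are read. This determines the codeword, so the Bayes loss on a hidden label is at most $0.2$. Any set of fewer than $c'n$ labels is independent and uniform, so a predictor that visits fewer than $c'n$ nodes loses at least $1/2$. Integrating over a fixed interval of rates gives a constant error. ∎
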